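# ON STABLE EXTREMES AND THE MAXIMUM LIKELIHOOD KERNEL DENSITY ESTIMATE: A SHORT PROOF FOR RIEMANN INTEGRABLE KERNELS

Claude

*Autonomous unpublished manuscript*

Consider the kernel estimate $f_n$ of a density $f$ on the line, with smoothing factor chosen by likelihood cross-validation. The kernel is a bounded density with compact support, bounded away from zero near the origin. For almost everywhere continuous kernels, we give a short proof of the theorem of Broniatowski, Deheuvels and Devroye that $\int|f_n-f|\to0$ almost surely (in probability) if and only if the sample extremes are strongly stable (stable). Their monotonicity conditions on the tails are not needed. The continuity condition is absent from their statement. We use it only for the "if" part, which we show to be false for general Borel kernels.

*Key words and phrases.* Kernel estimate, cross-validation, consistency, stability of extremes, Hellinger affinity.

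## 1. Introduction.

Suppose that $X_1,X_2,\dots$ are independent, with common density $f$ and distribution function $F$. Take a Borel function $K$ for which

$$\int K=1,\tag{K1}$$

$$m1_{[-r,r]}\le K\le M1_{[-R,R]}\quad\text{for some positive }m,M,r,R.\tag{K2}$$

With $K_h=h^{-1}K(\cdot/h)$, the kernel estimate and its leave-one-out versions are

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f^{(j)}_{n,h}(x)=\frac1n\sum_{i\le n,\ i\ne j}K_h(x-X_i).$$

The rule of Habbema, Hermans and van den Broek (1974) and Duin (1976) selects a random variable $h_n>0$ with

$$L_n(h_n)\ge\sup_{h>0}L_n(h)-\frac Cn,\qquad L_n(h)=\frac1n\sum_{j=1}^n\log f^{(j)}_{n,h}(X_j),\tag{1.1}$$

where $C\ge0$ is fixed. We write $f_n=f_{n,h_n}$.

Consistency of $f_n$ for compactly supported $f$ was treated by Chow, Geman and Wu (1983) and Devroye and Györfi [DG] (1985). Schuster and Gregory (1981) saw that long tails destroy it. Broniatowski, Deheuvels and Devroye [BDD] (1989) located the dividing line in terms of the order statistics $X_{1,n}\le\dots\le X_{n,n}$. Call a random sequence $Y_n$ *stable* (resp. *strongly stable*) if $Y_n-y_n\to0$ in probability (resp. almost surely) for some constants $y_n$. We prove their theorem in the following form.

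**THEOREM 1.** *Assume* (K1) *and* (K2), *and let $f$ be any density.*

(i) *If $\int|f_n-f|\to0$ almost surely (resp. in probability), then $X_{1,n}$ and $X_{n,n}$ are strongly stable (resp. stable).*

(ii) *The converse holds, in both modes of convergence, provided that*

$$K\text{ is continuous at almost every point.}\tag{K3}$$

Part (i) is as in BDD. Part (ii) differs from their statement in two ways. First, they require $(1-F)/f$ and $F/f$ to be monotone in the respective tails, and we do not. Second, they do not list (K3), which under (K2) means that $K$ is Riemann integrable. *Some such condition is unavoidable.* Section 5 gives a kernel and a density which meet all the printed hypotheses of their Theorem 1(ii) and for which $f_n$ is inconsistent. Every piecewise continuous kernel satisfies (K3), as does every kernel of bounded variation.

The only earlier proof known to us is that of BDD. It shows that $h_n\to0$ by finding the limit of $L_n(h)$. This takes six lemmas adapted from DG, a study of $\int f\log(f\star K_h)$, Karamata representations of the quantile function, and weighted empirical process bounds, with separate tail estimates for the two modes of convergence.

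We keep their outline but never compute that limit. Instead we form the *ratios* of the leave-one-out estimates at two smoothing factors. Once every observation has a close neighbor, a counting argument bounds the average ratio by a constant depending only on $K$. The square roots of the ratios are then uniformly integrable, and the tails of $f$ drop out. This argument is pathwise, so it serves both modes at once. Taking square roots of likelihood ratios is a standard device [see van de Geer (1993)], and the count is a variant of the covering arguments of Stone (1977) and Devroye and Wagner (1980).

Sections 2–4 contain the whole proof and rely only on textbook results. We write $\|\cdot\|$ for the $L_1$ norm and recall that $\|g\star K_h-g\|\to0$ as $h\to0$ for every integrable $g$. Let $\mu_n$ and $F_n$ be the empirical measure and distribution function, and put

$$g_h=f\star K_h,\qquad G=1-F,\qquad Y_n=X_{n,n},\qquad\Delta_n=\sup_x|F_n(x)-F(x)|,$$

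$$d_{n,j}=\min_{i\le n,\ i\ne j}|X_i-X_j|,\qquad D_n=\max_{j\le n}d_{n,j}.$$

The event $\Omega_0$ that the observations are distinct and $\Delta_n\to0$ has probability one. Since $L_n(h)$ is finite for large $h$ and equals $-\infty$ when $Rh<D_n$, we have Schuster and Gregory's inequality

$$Rh_n\ge D_n.\tag{1.2}$$

Arguments about extremes are given for the maximum. The minimum is handled by reflection.

## 2. Necessity of strong stability.

**THEOREM 2.** *Under* (K1) *and* (K2), *if $\|f_n-f\|\to0$ a.s., then both extremes are strongly stable.*

PROOF. Lemma 1 below and (1.2) give $D_n\to0$ a.s. At this point BDD quote Geffroy (1965). We argue directly by symmetrization.

Fix $\varepsilon>0$. The event $\{X_{n+1}>Y_n+\varepsilon\}$ implies $D_{n+1}>\varepsilon$, so a.s. it occurs finitely often. By Lévy's form of the Borel–Cantelli lemma, adapted events occur finitely often exactly when their conditional probabilities given the past are summable, up to a null set. Therefore

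$$\sum_nG(Y_n+\varepsilon)<\infty\quad\text{a.s.}$$

Let $(X_n')$ be an independent copy of $(X_n)$, with maxima $Y_n'$. The ordinary Borel–Cantelli lemma, applied conditionally on $(X_n)$, shows that a.s. $X_i'\le Y_i+\varepsilon$ for all but finitely many $i$. Each exceptional $X_i'$ is at most $Y_n+\varepsilon$ for large $n$, because $Y_n$ increases to the upper endpoint of the support. Hence $Y_n'\le Y_n+\varepsilon$ eventually.

By symmetry, $Y_n-Y_n'\to0$ a.s. By Fubini's theorem, almost any realization of $(Y_n')$ can serve as $(y_n)$. □

The lemma is a pathwise form of the Fourier argument of DG and BDD.

**LEMMA 1.** *Assume* (K1) *and* (K2). *On $\Omega_0$, $h_n\to0$ along every subsequence on which $\|f_n-f\|\to0$. Also, $\|g_h-f\|>0$ for every $h>0$.*

PROOF. Let $\phi,\phi_n,\psi$ be the characteristic functions of $f,\mu_n,K$. Fix $t\ne0$ with $\phi(t)\ne0$. We have $\phi_n(t)\to\phi(t)$ and

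$$|\phi_n(t)\psi(th_n)-\phi(t)|\le\|f_n-f\|,$$

so $\psi(th_n)\to1$ along the subsequence. As $K$ is a density, $\sup_{|s|\ge\delta}|\psi(s)|<1$ for each $\delta>0$. Thus $h_n\to0$. Likewise, $g_h=f$ a.e. would give $\psi(th)=1$, which is impossible. □

## 3. Sufficiency of strong stability.

The almost sure half of Theorem 1(ii) is the chain

$$\text{strong stability}\ \Longrightarrow\ D_n\to0\ \Longrightarrow\ h_n\to0\ \Longrightarrow\ \|f_n-f\|\to0.$$

Its links are Lemma 2, Theorem 3 and Theorem 4. The first is close to a result of Deheuvels (1984) on maximal spacings.

**LEMMA 2.** *For any density, almost surely,*

$$\max\{d_{n,j}:j\le n,\ |X_j|\le A\}\to0\quad\text{for every }A,\tag{3.1}$$

*an empty maximum being $0$. If both extremes are strongly stable, then $D_n\to0$ a.s.*

PROOF. Cover $[-A,A]$ by finitely many intervals of length $\varepsilon$. Almost surely, those of probability zero stay empty and each of the others eventually holds two observations. Taking $A$ and $1/\varepsilon$ through the positive integers gives (3.1).

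Suppose that $Y_n-y_n\to0$ a.s. Since $P(Y_{n+1}\ne Y_n)=1/(n+1)$, we must have $y_{n+1}-y_n\to0$, and so $Y_{n+1}-Y_n\to0$ a.s. Choose a random $N$ with $Y_{k+1}-Y_k\le\varepsilon$ for all $k\ge N$. If $X_j>Y_N$, then $Y_k<X_j\le Y_{k+1}$ for some $k$ with $N\le k<j$. So $X_j$ lies within $\varepsilon$ of the earlier observation $Y_k$. The left tail is treated in the same way, and (3.1) covers the remaining observations. □

**THEOREM 3.** *Assume* (K1)–(K3). *On $\Omega_0$, $h_n\to0$ along every subsequence on which $D_n\to0$.*

PROOF. If not, pass to a further subsequence on which $h_n\to h\in(0,\infty]$, and put $g_\infty=0$. Fix $0<a<h$, and take $n$ so large that $h_n\ge a$ and $D_n\le ra$. The ratios

$$\rho_j=f^{(j)}_{n,h_n}(X_j)\big/f^{(j)}_{n,a}(X_j)$$

are then well defined. By the arithmetic–geometric mean inequality and (1.1),

$$\frac1n\sum_j\sqrt{\rho_j}\ge\exp\Big(\frac{L_n(h_n)-L_n(a)}2\Big)\ge e^{-C/(2n)}.\tag{3.2}$$

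Let an interval $I$ of length $ra$ contain $N\ge1$ observations. Since $D_n\le ra$, each of them has at least $\max(N-1,1)\ge N/2$ other observations within distance $ra$. Thus $nf^{(j)}_{n,a}(X_j)\ge mN/(2a)$ for $X_j\in I$, and

$$\sum_{j:X_j\in I}\frac1{nf^{(j)}_{n,a}(X_j)}\le\frac{2a}m .$$

The function $K_{h_n}(\cdot-X_i)$ is bounded by $M/h_n$ and vanishes outside a union of at most $(2R/r+1)h_n/a$ such intervals. Consequently

$$\frac1n\sum_j\rho_j\le\frac1n\sum_i\sum_j\frac{K_{h_n}(X_j-X_i)}{nf^{(j)}_{n,a}(X_j)}\le B:=\frac{2M}m\Big(\frac{2R}r+1\Big).\tag{3.3}$$

For any $T>0$ we have $\sqrt\rho\le\min(\sqrt\rho,T)+\rho/T$, so (3.2) and (3.3) give

$$\frac1n\sum_j\min(\sqrt{\rho_j},T)\ge e^{-C/(2n)}-\frac BT.\tag{3.4}$$

We now let $n\to\infty$. Let $Q_n$ and $Q$ be the quantile functions of $F_n$ and $F$, so that $Q_n\to Q$ a.e. on $(0,1)$. Define $j=j(n,v)$ by $X_j=Q_n(v)$. For almost every $v$,

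$$f^{(j)}_{n,h_n}(X_j)=\int_0^1K_{h_n}\big(Q_n(v)-Q_n(w)\big)\,dw-\frac{K(0)}{nh_n}\longrightarrow g_h(Q(v)).$$

For $h<\infty$ this is bounded convergence: $F$ has a density, so by (K3) $K$ is continuous at $(Q(v)-Q(w))/h$ for almost every $w$. For $h=\infty$ it follows from $K_{h_n}\le M/h_n$. In the same way $f^{(j)}_{n,a}(X_j)\to g_a(Q(v))$, which is positive for almost every $v$ by (K2).

The left side of (3.4) is $\int_0^1\min(\sqrt{\rho_{j(n,v)}},T)\,dv$. Bounded convergence therefore yields

$$\int f\min\big(\sqrt{g_h/g_a},\,T\big)\ge1-\frac BT.$$

The constant $B$ does not depend on $a$. Let $a\to0$ along a sequence for which $g_a\to f$ a.e., and then let $T\to\infty$. We obtain

$$\int\sqrt{fg_h}\ge1.$$

This excludes $h=\infty$. For finite $h$ it says that $\int(\sqrt f-\sqrt{g_h})^2\le0$, contrary to Lemma 1. □

The last link combines a weak form of Theorem 3 of BDD with a consistency result of Devroye and Penrod (1984) and DG. One concentration argument proves both. Its application to the $L_1$ error is due to Devroye (1991).

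**THEOREM 4.** *Assume* (K1) *and* (K2). *Almost surely, $nh_n\to\infty$, and $\|f_n-f\|\to0$ along every subsequence on which $h_n\to0$.*

PROOF. Fix an integer $k\ge1$ and set

$$b=k/n,\qquad Z_n=n^{-1}\#\{j\le n:d_{n,j}>b\},\qquad J_n=\|f_{n,b}-f\|.$$

Deleting an observation changes the number of points with no neighbor within $b$ by an amount in $[-1,2]$. So moving an observation changes $Z_n$ by at most $3/n$. It changes $J_n$ by at most $2/n$.

McDiarmid's (1989) inequality states that $P(|W-EW|>\varepsilon)\le2\exp(-2n\varepsilon^2/c^2)$ whenever $W$ is a function of $n$ independent variables, each of which can change it by at most $c/n$. Hence $Z_n-EZ_n\to0$ and $J_n-EJ_n\to0$ a.s.

By Lebesgue's differentiation theorem and dominated convergence,

$$EZ_n=\int f(x)\big(1-F(x+b)+F(x-b)\big)^{n-1}dx\to\int fe^{-2kf}>0.$$

Thus a.s. $nD_n>k$ eventually. As $k$ is arbitrary, (1.2) gives $nh_n\to\infty$ a.s.

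The nonnegative variable $f_{n,b}(x)$ has mean $g_b(x)$ and variance at most $Mg_b(x)/k$. So $E|f_{n,b}(x)-g_b(x)|\le\theta_k(g_b(x))$, where $\theta_k(u)=\min(2u,\sqrt{Mu/k})$. Since $\theta_k$ is Lipschitz and $\|g_b-f\|\to0$, almost surely

$$\limsup_nJ_n\le\int\theta_k(f)\quad\text{for every }k.\tag{3.5}$$

The right side tends to $0$ as $k\to\infty$, by dominated convergence. Finally, the identity

$$f_{n,h}-f=\mu_n\star(K_h-K_b\star K_h)+(f_{n,b}-f)\star K_h+(g_h-f)$$

gives

$$\|f_n-f\|\le\|K-K\star K_{k/(nh_n)}\|+J_n+\|g_{h_n}-f\|.$$

Along a subsequence on which $h_n\to0$, the first and third terms tend to $0$. Apply (3.5) and let $k\to\infty$. □

## 4. Convergence in probability.

A sequence converges in probability if and only if each subsequence has a further subsequence converging a.s. to the same limit. So by Lemma 1 and (1.2), $\|f_n-f\|\to_P0$ implies $D_n\to_P0$. Under (K3), Theorems 3 and 4 give the converse. It remains to see that $D_n\to_P0$ if and only if both extremes are stable. Fix $\varepsilon>0$.

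Suppose that $D_n\to_P0$. In a sample of size $n+1$, the events "$X_j$ exceeds all the other observations by more than $\varepsilon$" are disjoint and equally likely, and each implies $D_{n+1}>\varepsilon$. With $Y_n'$ as in Section 2,

$$P(Y_n'>Y_n+\varepsilon)\le nP(X_{n+1}>Y_n+\varepsilon)\le P(D_{n+1}>\varepsilon)\to0.$$

If $y_n$ is a median of $Y_n$, then $P(|Y_n-y_n|>\varepsilon)\le2P(|Y_n-Y_n'|>\varepsilon)\to0$.

Conversely, let both extremes be stable. By (3.1) and reflection, it suffices to find, for each $k\ge1$, an $A$ such that

$$P(X_j>A\text{ and }d_{n,j}>\varepsilon\text{ for some }j\le n)\le1/k\quad\text{for all }n.\tag{4.1}$$

This is trivial if $G$ vanishes somewhere, so assume $G>0$.

We first recover Gnedenko's (1943) condition $G(x)/G(x-\varepsilon)\to0$. Let $x\to\infty$ and $n=\lfloor1/G(x-\varepsilon)\rfloor$. Then $P(Y_n\le x-\varepsilon)\to e^{-1}$, so stability forces $y_n\le x-\varepsilon/2$ for large $x$. Hence $(1-G(x))^n=P(Y_n\le x)\to1$, that is, $nG(x)\to0$.

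We may therefore choose $A$ with $G(x-\varepsilon)-G(x)\ge kG(x)$ for $x\ge A$. The probability in (4.1) is then at most

$$n\int_A^\infty(1-kG(x))^{n-1}f(x)\,dx\le n\int_0^{1/k}(1-ku)^{n-1}du=\frac1k.$$

Theorem 1 is proved. □

## 5. Failure of consistency: An irregular kernel.

This section plays no part in the proof of Theorem 1. It shows that (K3) cannot simply be deleted.

**THEOREM 5.** *There are a Borel kernel satisfying* (K1) *and* (K2) *and a continuous density $f$ supported on a compact interval, with $F/f$ and $(1-F)/f$ monotone near the respective endpoints, such that $\|f_n-f\|$ does not tend to $0$ in probability for any random variables $h_n$ satisfying* (1.1).

The extremes of such an $f$ converge a.s., so they are strongly stable. The kernel will be the triangle $\Lambda(t)=(1-|t|)_+$, altered on a null set. Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $\chi(t)=\lim_{l\to\infty}\mathbf e(l!\,t)$ when this limit exists and equals $\pm1$, and let $\chi(t)=0$ otherwise.

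**LEMMA 3.** (A) *The function $\chi$ is Borel and vanishes a.e.*

(B) *For any reals $x_1,\dots,x_n$, the matrix $(\chi(x_j-x_i))$ is an average of matrices $(\sigma_i\sigma_j)$ with $\sigma_i=\pm1$.*

(C) *If $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$ and signs $\sigma_i$ are given, there are $s$ arbitrarily close to $1$ with $\chi(s(x_j-x_i))=\sigma_i\sigma_j$ for all $i,j$.*

PROOF. The set $H=\{\chi\ne0\}$ is a Borel subgroup of $\mathbb R$, and $\chi$ is a Borel character on it.

(A) For a bounded interval $I$, the integral of $\mathbf e(2\,l!\,t)$ over $H\cap I$ tends to the measure of $H\cap I$. By the Riemann–Lebesgue lemma it also tends to $0$.

(B) For each coset of $H$ that contains some $x_i$, choose a representative $z$ and an independent fair sign $\xi$. Put $\sigma_i=\xi\chi(x_i-z)$ for the $x_i$ in that coset. Then $E\sigma_i\sigma_j=\chi(x_j-x_i)$.

(C) Kronecker's theorem says that the curve $v\mapsto(\mathbf e(vx_i))_{i\le n}$ is dense in the torus. By compactness and translation, there are $\eta_l\to0$ such that the image of every interval of length $\sqrt l$ is $\eta_l$-dense. Starting from $s_{l_0}=1$, choose successively $s_l\in[s_{l-1},s_{l-1}+\sqrt l/l!]$ with $|\mathbf e(l!\,s_lx_i)-\sigma_i|\le\eta_l$ for all $i$. The limit $s$ satisfies $l!(s-s_l)\to0$, so $\chi(sx_i)=\sigma_i$. Taking $l_0$ large brings $s$ close to $1$. □

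PROOF OF THEOREM 5. Put $c(x)=|\cos2\pi x|$ and $\beta=1+2/\pi^2$, and let $\sigma(x)=\pm1$ be the sign of $\cos2\pi x$ (taken as $1$ at the zeros). Note that $\int_0^1c=2/\pi$, $\int_0^1c^2=1/2$ and $\beta<5/4$. Define

$$K(t)=\Lambda(t)\big(1+\tfrac12\chi(t)\cos2\pi t\big),$$

$$f(x)=\gamma\big(1+c(x)/\pi\big)\min\{1,x^2,(A-x)^2\},\qquad0\le x\le A,$$

where $A$ is a large integer and $\gamma$ is the normalizing constant. Then (K1) holds by (A), and (K2) holds with $R=1$. The monotonicity conditions hold because $(F/f)'\to1/3$ as $x\downarrow0$ and $f$ is symmetric about $A/2$. We shall use the integration by parts bound

$$\Big|\int w\,d\mu_n-\int wf\Big|\le V(w)\Delta_n,\tag{5.1}$$

where $V$ denotes total variation.

*Smoothing factors near $1$.* Let

$$q(x)=\int\Lambda(x-y)\big(1+\tfrac12\sigma(x)\sigma(y)\cos2\pi(x-y)\big)f(y)\,dy.$$

On $[0,A]$ we have $f\le2\gamma$ and $q\ge\frac12\Lambda\star f\ge\kappa\gamma$, with $\kappa>0$ independent of $A$. Convolution with $\Lambda$ replaces a function of period $1$ by its mean. So on $[2,A-2]$,

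$$q=\gamma\Big(\beta+\frac{5c}{4\pi}\Big)>\gamma\Big(\beta+\frac{\beta c}\pi\Big)=\beta f\quad\text{a.e.}$$

Thus $[2,A-2]$ contributes a fixed positive multiple of $\gamma(A-4)$ to $\int f\log(q/(\beta f))$, while the rest contributes at least $-O(\gamma)$. We can therefore fix $A$, and then $\eta>0$, so that

$$\int f\log q>\log\beta+\int f\log(f+\eta).\tag{5.2}$$

The $X_i$ are a.s. linearly independent over $\mathbb Q$. For fixed $n$, apply (C) with $\sigma_i=\sigma(X_i)$ and let $s\to1$. Then $f^{(j)}_{n,1/s}(X_j)\to q_n(X_j)-3/(2n)$, where $q_n$ is defined like $q$ with $\mu_n(dy)$ in place of $f(y)\,dy$. By (5.1), $q_n\to q$ uniformly a.s. Since $q\ge\kappa\gamma$ on $[0,A]$, (1.1) and the law of large numbers give

$$\liminf_nL_n(h_n)\ge\int f\log q\quad\text{a.s.}\tag{5.3}$$

*Small smoothing factors.* Suppose that $\|f_n-f\|\to_P0$, so that $h:=h_n\to_P0$ by Lemma 1. By (1.2), $h\ge X_{2,n}-X_{1,n}$. Since $F(x)\sim\text{const}\cdot x^3$ at $0$, the variable $n^{1/3}(X_{2,n}-X_{1,n})$ converges in law to an a.s. positive limit. Also $\Delta_n=O_P(n^{-1/2})$. Pass to a subsequence along which $h\to0$ and $\Delta_n/h\to0$ a.s.

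Let $w_i(x)=(nh)^{-1}1_{\{|x-X_i|\le h/2\}}$. By (5.1) and the uniform continuity of $f$, uniformly in $x$ and $\alpha$,

$$\sum_iw_i(x)=f(x)+o(1),\qquad\sum_iw_i(x)\,c(X_i/h-\alpha)=\frac2\pi f(x)+o(1).$$

Since $|z|=\max_\alpha\operatorname{Re}(\mathbf e(-\alpha)z)$, it follows that

$$\Big|\sum_iw_i(x)\sigma_i\mathbf e(X_i/h)\Big|\le\frac2\pi f(x)+o(1)$$

uniformly in $x$ and in the signs $\sigma_i$. Square this and average over the signs given by (B). With $t_{ij}=(X_j-X_i)/h$, we get

$$\sum_{i,j}w_i(x)w_j(x)\big(1+\tfrac12\chi(t_{ij})\cos2\pi t_{ij}\big)\le\beta f(x)^2+o(1).$$

Divide by $f(x)+\eta$ and integrate over $[-1,A+1]$. All terms on the left are nonnegative, $\int w_iw_j=\Lambda(t_{ij})/(n^2h)$, and $f(x)=f(X_j)+o(1)$ uniformly where $w_j(x)\ne0$. Therefore

$$\frac1n\sum_j\frac{f_{n,h}(X_j)}{f(X_j)+\eta}\le\beta+o(1).$$

As $f^{(j)}_{n,h}\le f_{n,h}$, Jensen's inequality and the law of large numbers give, along the subsequence,

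$$\limsup L_n(h_n)\le\log\beta+\int f\log(f+\eta)\quad\text{a.s.}$$

This contradicts (5.2) and (5.3). □

REMARK 1. Theorem 5 is not vacuous. For $C>0$, universally measurable $h_n$ satisfying (1.1) exist by the selection theorem for approximate maximizers of a Borel function [Bertsekas and Shreve (1978), Proposition 7.50].

REMARK 2. The argument of BDD tacitly uses regularity of $K$ in their Lemma 4, which asserts that $L_n(h)\to\int f\log g_h$ uniformly on compact subsets of $(0,\infty)$. In the example, $\liminf_n\sup_{1/2\le h\le2}L_n(h)\ge\int f\log q$ a.s. By (5.2) this exceeds $\int f\log f$, and hence every $\int f\log g_h$.
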